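# A Short Proof of Asymptotic Exactness for the Twisted Diffusion Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Twisted Diffusion Sampler (TDS) of Wu, Trippe, Naesseth, Blei and Cunningham approximates a conditional distribution of a diffusion model by weighted particles. Its main guarantee is almost sure convergence as the number of particles grows. However, the existing proof rests on a general convergence theorem for sequential Monte Carlo (SMC), and such theorems require control of a random normalization at every step. We give a one-page proof that uses no SMC theory. The idea is to follow only the *sign* of one weighted sum, which normalization cannot change. A large final error forces this sum to turn positive at some step, and at each step that is a rare event for a sum of independent variables. The same proof covers proposals whose variance equals that of the model, a case used in practice but excluded from the original theorem. A small extension gives the sharp condition on the proposal variance.

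## 1 Introduction

A generative model is often most useful through its conditionals. Given a model $p_\theta(x)$ and a likelihood $p(y\mid x)$, one would like to sample from $p_\theta(x\mid y)$ without retraining. For example, $x$ may be a protein backbone and $y$ a motif that it should contain.

For diffusion models, Wu et al. [15] address this problem with TDS. The sampler moves $K$ particles using heuristic gradient guidance and corrects the heuristic with weights. Their main theorem (Theorem 1, stated formally as their Theorem 2) says that the weighted particles converge to the exact conditional as $K\to\infty$.

Their proof has three stages. It identifies the target of the sampler on the space of trajectories, derives a uniform bound on the weights, and then invokes a strong law for SMC [2, Proposition 11.4]. All of the probability lies in the last stage. The standard proofs of such laws show by induction that the particles approximate every intermediate target on every bounded test function, and they estimate a ratio of random sums at each step [3, 5, 11].

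This paper shows that the theorem needs neither the intermediate targets nor the ratio estimates. Our contributions are: (i) a proof of the full theorem from Markov's inequality, a union bound and the Borel–Cantelli lemma; (ii) from the same proof, a finite-$K$ tail bound and the case of equal proposal and model variances; and (iii) as a separate addition, the exact extent to which the variance assumption can be weakened.

## 2 Background: Diffusion models and the Twisted Diffusion Sampler

**Diffusion models.** A diffusion model is a Markov chain $x^T,\dots,x^0$ in $\mathbb R^D$. It starts from a density $p(x^T)$ and moves from $x^{t+1}=z$ to $x^t=x$ with density

$$
p_t(x\mid z)=\mathcal N\big(x;\,m_t(z),\,\sigma_{t+1}^2I\big),\qquad m_t(z)=z+\sigma_{t+1}^2s_\theta(z,t+1),
$$

where $s_\theta$ is the score network. All functions and sets are Borel, and we assume nothing more about $s_\theta$. The conditional of interest is

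$$
\pi(A)=\frac1{p_\theta(y)}\int_A p(y\mid x^0)\,p_\theta(x^0)\,dx^0,\qquad p_\theta(y)=\int p(y\mid x^0)\,p_\theta(x^0)\,dx^0 .
$$

**The Twisted Diffusion Sampler.** TDS uses positive *twisting functions* $g_0,\dots,g_T$, written $\tilde p_\theta(y\mid x^t)$ in [15], and proposals

$$
r_t(x\mid z)=\mathcal N\big(x;\,m_t(z)+\sigma_{t+1}^2\nabla\log g_{t+1}(z),\,\tilde\sigma_{t+1}^2I\big).
$$

It draws $x_1^T,\dots,x_K^T$ independently from $p(x^T)$ and sets $w_k^T=g_T(x_k^T)$. Then, for $t=T-1,\dots,0$, it does the following independently for each $k=1,\dots,K$:

- *resample:* choose a parent $z=x_j^{t+1}$ with probability proportional to $w_j^{t+1}$;
- *propose:* draw $x_k^t\sim r_t(\cdot\mid z)$;
- *weight:* set

$$
w_k^t=\frac{p_t(x_k^t\mid z)\,g_t(x_k^t)}{r_t(x_k^t\mid z)\,g_{t+1}(z)}.\tag{1}
$$

The output is the probability measure

$$
\mathbb P_K(A)=\frac{\sum_k w_k^0\,\mathbf 1_A(x_k^0)}{\sum_k w_k^0}.
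$$

## 3 Tracking a sign: Asymptotic exactness without ratio estimates

This section explains the idea of the proof. First, we express a large error as a sign condition. Then we add a margin that makes the sign stable from one step to the next.

### 3.1 Estimation error as the sign of a sum

The sampler overestimates $\pi(A)$ by more than $\varepsilon$ exactly when

$$
\sum_k w_k^0\,\frac{h_0(x_k^0)}{g_0(x_k^0)}>0,\qquad\text{where } h_0=g_0\cdot\big(\mathbf 1_A-\pi(A)-\varepsilon\big).
$$

Sums of this form behave simply under one step of TDS. Given the previous step, the mean of such a sum is another such sum, with $h_0$ averaged over one *unconditional* transition, multiplied by $K/\sum_j w_j^{1}$.

As a first attempt, one could follow the values of these sums back to step $T$. One must then determine how the random multiplier behaves at each step, which leads to the usual induction. But the multiplier is positive, so it plays no role if we follow only signs.

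### 3.2 Spreading a margin across the steps

A sum with mean zero can easily be positive, so we need means that are negative by a fixed amount. The tolerance $\varepsilon$ supplies this margin, because $h_0$ has mean $-\varepsilon p_\theta(y)$ under the unconditional model.

We divide the margin into $T+1$ equal parts and spend one on each round of sampling. This produces sums $S_{T+1},S_T,\dots,S_0$ that start at zero and end with the sum above. Whenever $S_{t+1}\le0$, the next sum $S_t$ consists of $K$ conditionally independent terms whose mean is negative and bounded away from zero. It is therefore unlikely to be positive.

**Theorem 1.** (Informal) *Under the regularity conditions of [15], with equal proposal and model variances also permitted, $\mathbb P_K(A)\to\pi(A)$ with probability one for every set $A$.*

Appendix A gives the formal statement and the whole proof.

## 4 Related work

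**Strong laws for SMC.** Crisan and Doucet [3] survey the classical convergence arguments for bounded weights. The closest general result to ours is that of Mbalawata and Särkkä [11], who require only bounded conditional fourth moments of the weights. Their proof carries an $L^4$ error bound through the sampling, normalization and resampling operations. Douc et al. [5] obtain tail bounds by induction, using Hoeffding's inequality and a lemma on ratios. Our argument compares with the existing route as follows.

| Task | Proof in [15], with a standard proof of the SMC strong law | This paper |
|---|---|---|
| Identify the target | Telescoping product over trajectories | One expectation, by Bayes' rule |
| Control the weights | Uniform bound, requiring $\tilde\sigma_t>\sigma_t$ | One Gaussian moment generating function |
| Control intermediate steps | Convergence for all bounded test functions | The sign of one sum |
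| Control the normalization | A ratio estimate at every step | Not needed |

**Ideas we use.** Treating resampling and proposal as one independent draw, and dividing out a look-ahead function, come from the auxiliary particle filter [12, 6]. Transporting a test function backward through the dynamics is standard in Feynman–Kac analysis [4]. Expressing an estimator's error as the sign of a sum is familiar from M-estimation [8]. The fourth-moment route to a strong law is due to Cantelli [1], and the use of fourth moments in place of bounded weights follows [11]. What we add is the margin at each step, which lets the sign alone carry the argument. We have not seen this device in the SMC literature.

**Guarantees for SMC samplers of diffusion models.** Strasman et al. [14] bound particle error together with model approximation error, using stability estimates for Feynman–Kac flows. Li et al. [9] prove an $L^2$ bound for a related sampler with stratified resampling and an inflated proposal variance. These works answer finer quantitative questions. By comparison, our aim is an elementary proof of almost sure convergence.

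## 5 Case study: the proposal variance

Wu et al. assume $\tilde\sigma_t^2>\sigma_t^2$, use equal variances in their experiments, and suggest that the assumption is probably unnecessary. Our proof covers their experimental choice of variance. Appendix B shows that $\tilde\sigma_t^2>\sigma_t^2/2$ already suffices, and that almost sure convergence can fail at and below this threshold. So the assumption can be weakened by a factor of two but cannot be dropped.

## 6 Discussion

We have proved the asymptotic exactness of TDS by following one sign through the algorithm. The Gaussian form of the transitions enters only through a moment bound on $p_t/r_t$.

Like the original theorem, our result concerns multinomial resampling at every step and bounded ratios of twisting functions. Systematic resampling lacks the conditional independence that we use. The constant in our tail bound is also too large to guide the choice of $K$ in practice.

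## Appendix A. Asymptotic exactness: full theorem statement and proof

**Theorem 2.** *Let $\mathbb P_K$ be the output of the sampler in Section 2. Assume*

- *(a) $g_0(x^0)=p(y\mid x^0)$;*
- *(b) $g_T(x)$ and the ratios $g_t(x)/g_{t+1}(z)$, for $0\le t<T$, are positive and bounded over all $x$ and $z$;*
- *(c) for $t\ge1$, $\log g_t$ is continuous with bounded gradient; and*
- *(d) $\tilde\sigma_t^2\ge\sigma_t^2$ for every $t$.*

*Then there is a constant $C$ such that, for all $K\ge 1$, all $\varepsilon\in(0,1]$ and all sets $A$,*

$$
\Pr\big(|\mathbb P_K(A)-\pi(A)|>\varepsilon\big)\le\frac{C}{\varepsilon^4K^2}.\tag{2}
$$

*In particular, for every $A$, $\mathbb P_K(A)\to\pi(A)$ with probability one, whatever the dependence between runs with different $K$.*

This contains Theorem 2 of [15].

- Assumptions (a)–(c) are theirs, and they require strict inequality in (d).
- As in their proof, the exceptional null event depends on $A$. This is unavoidable: the final particles of all runs form a countable set, which has mass one under every $\mathbb P_K$ and mass zero under $\pi$.

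**Proof.** We construct sums $S_t$ and show that (i) a nonpositive sum gives the terms of the next sum a negative mean, (ii) these terms have bounded fourth moments, and (iii) the sums therefore rarely turn positive.

*Construction.* To treat initialization as an ordinary step, put $x_k^{T+1}=0$, $w_k^{T+1}=1$ and $g_{T+1}\equiv1$, and let $p_T(\cdot\mid z)=r_T(\cdot\mid z)$ be the initial density. Then (1) also holds for $t=T$.

Fixing $z$ in (b) bounds $g_t$ above, and fixing $x$ bounds $g_{t+1}$ below. So there is $B\ge1$ with $g_t\le B$ for all $t$, and $g_t\ge1/B$ for $t\ge1$.

Let $\delta=\varepsilon p_\theta(y)/(T+1)>0$, and define

$$
h_0=g_0\cdot\big(\mathbf 1_A-\pi(A)-\varepsilon\big),\qquad
h_{t+1}(z)=\delta+\int h_t(x)\,p_t(x\mid z)\,dx\quad(0\le t\le T).
$$

Then $|h_t|\le2B+t\delta\le3B$. By (a), $\int h_0(x^0)\,p_\theta(x^0)\,dx^0=-\varepsilon p_\theta(y)$, so $h_{T+1}\equiv(T+1)\delta-\varepsilon p_\theta(y)=0$. The sums

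$$
S_t=\sum_{k=1}^K w_k^t\,\frac{h_t(x_k^t)}{g_t(x_k^t)}
$$

therefore satisfy

$$
S_{T+1}=0,\qquad\text{and}\qquad S_0>0\iff\mathbb P_K(A)>\pi(A)+\varepsilon.\tag{3}
$$

*(i) The mean.* Fix $0\le t\le T$ and condition on the particles and weights of step $t+1$; below, $\mathbb E$ refers to this conditional law. The $K$ parent–child pairs are independent copies of $(Z,X)$, where $Z=x_j^{t+1}$ with probability proportional to $w_j^{t+1}$ and $X\sim r_t(\cdot\mid Z)$. By (1), $S_t$ is a sum of $K$ independent copies of

$$
\xi=\rho\,\frac{h_t(X)}{g_{t+1}(Z)},\qquad \rho=\frac{p_t(X\mid Z)}{r_t(X\mid Z)}.
$$

Integrating first over $X$ and then over $Z$ gives

$$
\mathbb E\xi=\mathbb E\left[\frac{h_{t+1}(Z)-\delta}{g_{t+1}(Z)}\right]\le\frac{S_{t+1}}{\sum_jw_j^{t+1}}-\frac\delta B.\tag{4}
$$

*(ii) The fourth moment.* If $t=T$, then $\rho=1$. Otherwise write $\sigma=\sigma_{t+1}$, $\tilde\sigma=\tilde\sigma_{t+1}$ and $u=\nabla\log g_{t+1}(Z)$. Then $X=m_t(Z)+\sigma^2u+\tilde\sigma\eta$, with $\eta$ standard normal and independent of $Z$. Expanding the square and using (d),

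$$
\rho=\Big(\frac{\tilde\sigma}{\sigma}\Big)^{D}\exp\left\{\frac{\|\eta\|^2}2-\frac{\|\tilde\sigma\eta+\sigma^2u\|^2}{2\sigma^2}\right\}
\le\Big(\frac{\tilde\sigma}{\sigma}\Big)^{D}e^{-\tilde\sigma\langle u,\eta\rangle}.\tag{5}
$$

Hence $\mathbb E[\rho^4\mid Z]\le(\tilde\sigma/\sigma)^{4D}e^{8\tilde\sigma^2\|u\|^2}$, which is bounded by (c). Since $|\xi|\le3B^2\rho$, the centered variable $Y=\xi-\mathbb E\xi$ satisfies $\mathbb EY^4\le16\,\mathbb E\xi^4\le M$, for a constant $M$ that does not depend on $t$, $K$, $A$, $\varepsilon$ or the conditioning. By independence,

$$
\mathbb E(S_t-K\,\mathbb E\xi)^4=K\,\mathbb EY^4+3K(K-1)(\mathbb EY^2)^2\le3MK^2.\tag{6}
$$

*(iii) The sign.* If $S_{t+1}\le0<S_t$, then $S_t-K\,\mathbb E\xi>K\delta/B$ by (4). Applying Markov's inequality with (6), and then averaging over step $t+1$, gives

$$
\Pr(S_{t+1}\le0<S_t)\le\frac{3MB^4}{\delta^4K^2}.
$$

By (3), if $\mathbb P_K(A)>\pi(A)+\varepsilon$, then $S_{t+1}\le0<S_t$ for some $0\le t\le T$. So

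$$
\Pr\big(\mathbb P_K(A)>\pi(A)+\varepsilon\big)\le\frac{3(T+1)MB^4}{\delta^4K^2}.
$$

Adding the same bound for the complement of $A$ proves (2), with $C=6(T+1)^5MB^4/p_\theta(y)^4$. The bound is summable in $K$, so the Borel–Cantelli lemma, applied with $\varepsilon=1,\frac12,\frac13,\dots$, gives almost sure convergence. ∎

## Appendix B. Proposal variance: additional details

This appendix proves the claims of Section 5 and is not needed for Theorem 2. The counterexample follows Erdős's argument that complete convergence of sample means requires a second moment [7]. Rohrbach and Jack [13] gave an earlier example of an SMC algorithm that converges in probability but not almost surely.

**Theorem 3.**

*(i) The almost sure convergence in Theorem 2 holds with (d) replaced by $\tilde\sigma_t^2>\sigma_t^2/2$ for every $t$.*

*(ii) For each $\lambda\in(0,\frac12]$ there are a model satisfying (a)–(c), with $\tilde\sigma_t^2=\lambda\sigma_t^2$, and a set $A$ for which independent runs give $\liminf_K\mathbb P_K(A)=0<\pi(A)$ with probability one.*

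We use the Marcinkiewicz–Zygmund inequality [10] in the following form. For each $q\ge2$ there is a constant $c_q$ such that independent, identically distributed, centered variables satisfy $\mathbb E|Y_1+\dots+Y_K|^q\le c_qK^{q/2}\,\mathbb E|Y_1|^q$.

**Proof.** (i) Choose $q>2$ with $q(1-\tilde\sigma_t^2/\sigma_t^2)<1$ for every $t$. In the notation of (5), let $a=1-q(1-\tilde\sigma^2/\sigma^2)>0$. The equality in (5) and a Gaussian integral give

$$
\mathbb E[\rho^q\mid Z]\le(\tilde\sigma/\sigma)^{qD}\,a^{-D/2}\exp\big\{q^2\tilde\sigma^2\|u\|^2/(2a)\big\},
$$

which is bounded by (c). The Marcinkiewicz–Zygmund inequality then replaces (6) by $\mathbb E|S_t-K\,\mathbb E\xi|^q=O(K^{q/2})$, uniformly over the conditioning. The rest of the proof gives error probabilities $O(K^{-q/2})$, which are summable.

(ii) Take $T=D=1$, $\sigma_1=1$, $s_\theta(z,1)=-z$ and $g_0=g_1\equiv1$, with an uninformative likelihood equal to $g_0$. Then $\pi=\mathcal N(0,1)$. The final particles are independent $\mathcal N(0,\lambda)$ variables, with weights

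$$
w(x)=\sqrt\lambda\,\exp\{(1/\lambda-1)x^2/2\}.
$$

The second moment of a weight is proportional to $\int\exp\{(\frac1{2\lambda}-1)x^2\}\,dx=\infty$. So for each integer $n\ge1$, the probabilities $a_K=\Pr(w>nK)$ satisfy $\sum_KKa_K=\infty$.

The run with $K$ particles contains a weight above $nK$ with probability $1-(1-a_K)^K\ge\frac12\min(1,Ka_K)$. These probabilities have infinite sum, so by the second Borel–Cantelli lemma this happens for infinitely many $K$, almost surely. For such $K$ and $A=[-1,1]$,

$$
\mathbb P_K(A)\le\frac{K\,w(1)}{nK}=\frac{w(1)}n .
$$

Intersecting these events over $n$ gives $\liminf_K\mathbb P_K(A)=0$ with probability one. ∎
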